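# Minimal State Dimension of Smooth, Stable and Efficient Recursions for FIR Systems with Binary-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many real variables a recursive algorithm must store to attain the Cramér–Rao lower bound for a finite impulse response (FIR) system of order $n$ with binary-valued observations and Gaussian noise. We consider deterministic algorithms that, with high probability, follow a smooth and numerically stable recursion with arbitrary step sizes. In this class the answer is exactly $n(n+3)/2$, the size of one estimate and one symmetric matrix, whereas $2n$ variables suffice with accurate observations. The lower bound holds as soon as efficiency is required on an open set of parameters and for all sufficiently small perturbations of one periodic, persistently exciting input. It also gives a quantitative loss of efficiency for every smaller dimension. The bound is attained by a projection-free algorithm with covariance resetting. Given bounds on the parameter and on the excitation, this algorithm is asymptotically efficient for every order and noise variance, without an auxiliary estimate.

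## 1 Introduction

A binary sensor reports only whether the output of a system lies below a threshold. Identification from such data has been studied since [1], and the Cramér–Rao (CR) lower bound is the usual measure of accuracy. Recursive algorithms are preferred because they replace the growing record by a state of fixed size. The known algorithms fall into two groups according to that size.

The first group uses a scalar gain and stores little more than the estimate. It includes the projection algorithm of [2], the stochastic approximation algorithm of [3], and the recursive projection-free identification (RPFI) algorithm of Han, Wang and Zhao [4]. With suitable gains, such algorithms have mean square error $O(1/k)$, but in general they miss the CR bound.

The second group also stores an estimated information matrix. Asymptotic efficiency was proved for first-order systems in [5], and in [4] for the first-order case of the information-matrix projection-free (IMPF) algorithm. Wang, Zhao and Zhang [6] treated every order using a projection, under the condition that the noise density varies by at most a factor of two over the range of the noise-free output. Recently Li, Shao, Zhang and Zhao [7] removed this condition, the projection and the prior bound. They do so by running an auxiliary estimate, which raises the number of stored variables from $n(n+3)/2$ to $n(n+5)/2$.

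The aim of [4] is low computational complexity. It is therefore natural to ask whether an algorithm smaller than IMPF can keep its efficiency. There are two reasons to expect so. With accurate observations, the shift structure of FIR regressors permits least squares with $O(n)$ storage [8]. With stationary data, averaging attains efficiency with $2n$ variables [9].

The lower bounds we know of do not decide the question. Those of [10, 11] count bits, up to constant factors, for linear regression with unstructured regressors in high dimension. Minimal dimensions under smoothness conditions are classical for exactly sufficient statistics [12], but an efficient recursion need not be sufficient.

The contributions of this paper are as follows.

- A smooth and stable recursion needs at least $n(n+3)/2$ state variables to be asymptotically efficient on an open set of parameters and near any periodic, persistently exciting input (Theorem 1). No gain-matrix form is assumed, and several time scales are allowed. Within this class, not one variable of the IMPF algorithm can be saved.
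- This dimension is attained for every order and noise variance, given bounds on the parameter and the excitation (Theorem 2). The algorithm combines the cut-off of [4] with a resetting rule that needs no storage. It requires neither the density condition of [6] nor the auxiliary estimate of [7].

Section 2 formulates the problem. Section 3 proves the lower bound, and Section 4 constructs the matching algorithm. Section 5 gives examples and Section 6 concludes. Three lemmas are proved in the Appendix.

## 2 Problem formulation

### 2.1 System description

Consider the system
$$
y_k=\phi_k^T\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\qquad \phi_k=(u_k,\dots,u_{k-n+1})^T,\quad k\ge1. \tag{1}
$$
Here $u$ is a deterministic scalar input, $\theta=(\theta_1,\dots,\theta_n)^T$ is unknown, and the threshold $C$ is known. Only $\phi_k$ and $s_k$ are available at time $k$.

### 2.2 Assumptions

We use the assumptions of [4].

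**Assumption 1.** $\|\theta\|\le\bar\theta$.

**Assumption 2.** The $d_k$ are independent $N(0,\sigma^2)$ variables with known $\sigma>0$. Their distribution function is $F$ and their density is $f$.

**Assumption 3.** There are $\bar\phi$, $N$ and $\delta>0$ such that $\|\phi_k\|\le\bar\phi$ and $\frac1N\sum_{i=k}^{k+N-1}\phi_i\phi_i^T\ge\delta^2I_n$ for all $k\ge1$.

Put $F_t=F(C-\phi_t^T\theta)$ and
$$
\alpha(z)=\frac{f(C-z)}{F(C-z)(1-F(C-z))},\qquad \beta(z)=\alpha(z)f(C-z).
$$
The score and the CR lower bound are
$$
Y_k=\sum_{t=1}^k\phi_t\,\alpha(\phi_t^T\theta)(F_t-s_t),\qquad 
\Delta_k=\Big(\sum_{t=1}^k\beta(\phi_t^T\theta)\phi_t\phi_t^T\Big)^{-1}.
$$
The terms of $Y_k$ are bounded, independent and centered, and $EY_kY_k^T=\Delta_k^{-1}$. The eigenvalues of $\Delta_k$ are of exact order $1/k$.

Write $\tilde\theta_k=\hat\theta_k-\theta$. An algorithm is *asymptotically efficient* if $\Delta_k^{-1}(E\tilde\theta_k\tilde\theta_k^T-\Delta_k)\to0$. In that case the normalized risk
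$$
\rho_k(\theta,u)=E\,\tilde\theta_k^T\Delta_k^{-1}\tilde\theta_k
$$
tends to $n$.

### 2.3 Admissible algorithms

An *algorithm of dimension $m$* has a state $x_k\in\mathbb R^m$, starting from a fixed $x_0$. The state $x_k$ is a function of $(k,x_{k-1},\phi_k,s_k)$, and $\hat\theta_k$ is a function of $(k,x_k)$. The clock and the current regressor are not counted in $m$.

Some regularity is indispensable, since one real number can encode several others by interleaving their digits. We use the general recursive form of [13], with arbitrary deterministic step-size matrices $\Gamma_k$:
$$
x_k=x_{k-1}+\Gamma_kG_k(x_{k-1},\phi_k,s_k),\qquad \hat\theta_k=g_k(x_k). \tag{2}
$$
Let $\Phi_{j,i}=\partial x_j/\partial x_i$ denote the Jacobian of (2) with the data held fixed.

**Definition 1.** Let $L\ge1$. The recursion (2) is *$L$-regular* if the following hold for every input under consideration and all large $k$.

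(a) *Smoothness.* The maps $G_k$ and $g_k$ are twice continuously differentiable in $x$. Their first and second derivatives, $g_k$ itself, and $G_k(x,\phi_k,1)-G_k(x,\phi_k,0)$ are bounded by $L$ on $\mathbb R^m$.

(b) *Stability.* There are numbers $w_{ji}\ge0$ such that, for $k<i\le j\le2k$, at every state and for all binary observations,
$$
\|\Phi_{j,k}\|\le L,\qquad \|\Phi_{j,i}\Gamma_i\|\le w_{ji},\qquad \sum_{i=k+1}^jw_{ji}\le L .
$$

Condition (b) says that errors in the state, or in the evaluations of $G_i$, are amplified by a bounded factor while the sample size doubles.

**Definition 2.** An algorithm is *admissible with constant $L$* on a class of systems if there is one $L$-regular recursion with the following property. Let $\mathcal E_k$ be the event that $\|x_k\|\le L$ and that the states and estimates from time $k$ to time $2k$ obey (2). Then $P(\mathcal E_k^c)=O(1/k)$ for each system in the class.

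Outside $\mathcal E_k$ the algorithm may project, truncate or restart in any way.

**Remark 1.** If $\Gamma_k=I_m/k$, then (a) implies (b) with constant $e^L$ and $w_{ji}=e^L/k$. In this case (a) is only needed near a compact set containing the states, because $G_k$ and $g_k$ can be multiplied by a smooth function of compact support.

For example, take $x_k=(\hat\theta_k,\hat P_k^{-1}/k)$ in the IMPF algorithm, or $x_k=(\hat\theta_k,r_k/k)$ in the RPFI algorithm with constant coefficients. While $\|\tilde\theta_k\|\le2/\bar\phi$, both updates are smooth and of size $O(1/k)$. If $E\|\tilde\theta_k\|^2=O(1/k)$, then Chebyshev's inequality at a bounded number of evenly spaced instants of $[k,2k]$ shows that they are admissible.

**Remark 2.** Larger steps are allowed in contracting components. Suppose one component has step $a_k=k^{-\gamma}$ with $0\le\gamma<1$, and its Jacobian products are bounded by $c\exp(-c'\sum_{l=i+1}^ja_l)$. Let a second component be its running average. Then (b) holds with $w_{ji}$ proportional to $a_i\exp(-c'\sum_{l=i+1}^ja_l)+1/k$. This covers stable filters and the averaging of a contracting recursion as in [9].

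## 3 The lower bound on the state dimension

Let $\Theta$ be a nonempty open set of parameters satisfying Assumption 1. Let $u^0$ be a periodic input satisfying Assumption 3, and put
$$
\mathcal U=\{u:\ \sup_k|u_k-u_k^0|\le\eta\}.
$$
Here $\eta>0$ is any number small enough that all these inputs satisfy Assumption 3 with common constants. Write
$$
D=\frac{n(n+1)}2,\qquad m^*=n+D=\frac{n(n+3)}2 .
$$

The idea of the proof is as follows. An efficient algorithm must weigh new observations against old ones in the proportion of their information matrices. Its response to new observations therefore reveals the old information matrix. That response is a Lipschitz function of the state, and with binary observations the old matrix has $D$ degrees of freedom.

**Theorem 1.** *Let Assumption 2 hold. There is $c>0$, depending only on $n,C,\sigma,\Theta,u^0,\eta$, with the following property. Every algorithm of dimension $m<m^*$ that is admissible with constant $L$ on $\Theta\times\mathcal U$ satisfies*
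$$
\sup_{\theta\in\Theta,\ u\in\mathcal U}\ \limsup_{k\to\infty}\rho_k(\theta,u)\ \ge\ n+c\,L^{-14m/(m^*-m)} . \tag{3}
$$
*In particular, an admissible algorithm that is asymptotically efficient on $\Theta\times\mathcal U$ has $m\ge n(n+3)/2$.*

*Proof:* Suppose that, for some $\varepsilon\in(0,1]$,
$$
\limsup_{k\to\infty}\rho_k(\theta,u)\le n+\varepsilon^2\quad\text{on }\Theta\times\mathcal U. \tag{4}
$$
We bound $\varepsilon$ from below. The constants $c_1,c_2,\dots$ depend only on the quantities listed in the theorem.

**Step 1: A family of inputs.** Let $T\ge\max\{2n,N\}$ be a multiple of the period of $u^0$, and divide time into slots of length $T$. Add a vector $v\in\mathbb R^n$ to the first $n$ inputs of a slot. This changes only the first $2n-1$ regressors of that slot. The information of the slot becomes
$$
A(\theta,v)=\sum_{t=1}^T\beta(\phi_t^T\theta)\phi_t\phi_t^T,\qquad \phi_t=\phi_t^0+\psi_t(v), \tag{5}
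$$
where $\phi_t^0$ is the regressor of $u^0$, $\psi_t(v)=(v_t,\dots,v_{t-n+1})^T$, and $v_i=0$ for $i\notin\{1,\dots,n\}$.

Choose a point of $\Theta$ with $\theta_1\theta_n\ne0$. By Lemma 1 there are $v^1,\dots,v^D\in[-\eta,\eta]^n$ for which the matrices $A(\theta,v^l)-A(\theta,0)$ are linearly independent at this point. They remain uniformly so on an open ball $U\subset\Theta$ around it. Put $v^0=0$ and $A_l=A(\theta,v^l)$. For $a\in[0,1/D]^D$ define
$$
\bar A(a)=A_0+\sum_{l=1}^Da_l(A_l-A_0),\qquad Q(\theta,a)=(\bar A(a)+A_0)^{-1}A_0 .
$$
The matrices $A_l$ and their convex combinations $\bar A(a)$ are uniformly bounded and uniformly positive definite. Moreover,
$$
Q(\theta,a)-Q(\theta,a')=(\bar A(a)+A_0)^{-1}(\bar A(a')-\bar A(a))(\bar A(a')+A_0)^{-1}A_0 .
$$
Hence
$$
\|Q(\theta,a)-Q(\theta,a')\|\ge c_1\|a-a'\|,\qquad \theta\in U. \tag{6}
$$

Label the slots by $0,\dots,D$ so that each label $l\ge1$ has asymptotic frequency $a_l$. Then, for every $r\ge2$, change the labels of the slots with numbers in $(r!,2\cdot r!]$ to $0$. Let $u^a\in\mathcal U$ be the input obtained by adding $v^l$ in every slot with label $l$.

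Call $k=T\,r!$ a *switching time*. For such $k$, the regressors on $(k,2k]$ are those of $u^0$, whatever $a$ is. At most $2(r-1)!$ earlier labels have been changed. Thus, along switching times and uniformly on $U$,
$$
\Delta_{2k}(\Delta_{2k}^{-1}-\Delta_k^{-1})\to Q(\theta,a). \tag{7}
$$

Let $\mathcal A\subset[0,1/D]^D$ be a grid of spacing $K\varepsilon$ with $|\mathcal A|\ge(DK\varepsilon)^{-D}$. The constant $K$ is fixed in Step 4.

**Step 2: A region of parameters served by few states.** Let $\mathcal N$ be an $\varepsilon L^{-6}$-net of $\{\|x\|\le L\}$ with $|\mathcal N|\le(3L^7/\varepsilon)^m$. Pass to a subsequence of switching times along which $g_k(y)$ converges to a limit $g(y)$ for each $y\in\mathcal N$. Define
$$
\chi(\theta)=\#\{y\in\mathcal N:\ \|g(y)-\theta\|\le3\varepsilon\}.
$$
The average of $\chi$ over $U$ is at most $c_2|\mathcal N|\varepsilon^n$. Hence
$$
U_1=\{\theta\in U:\ \chi(\theta)\le c_2|\mathcal N|\varepsilon^n\}
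$$
is nonempty. It is open because $\chi$ is a finite sum of indicators of closed balls.

For a fixed input, $\rho_k$ and $P(\mathcal E_k^c)$ are finite sums over observation strings, so they are continuous in $\theta$. By (4) and admissibility, the relatively closed sets
$$
\{\theta\in U_1:\ \rho_k\le n+2\text{ and }kP(\mathcal E_k^c)\le j\text{ for all }k\ge j\text{ and all }u^a,\ a\in\mathcal A\},\qquad j\ge N,
$$
cover $U_1$. By Baire's theorem, one of them contains an open ball $U_2$.

Fix a smooth probability density $\pi$ with compact support in $U_2$. Put $Z_k=\tilde\theta_k-\Delta_kY_k$. For every $a\in\mathcal A$, Lemma 3 gives
$$
\limsup_{k\to\infty}\int E[Z_k^T\Delta_k^{-1}Z_k]\,\pi(\theta)\,d\theta\le\varepsilon^2. \tag{8}
$$

**Step 3: The state determines $Q$.** Let $k$ be a switching time. Write $s=(s_{k+1},\dots,s_{2k})$ and $Y'=Y_{2k}-Y_k$. Let $H_k(x,s)$ be the estimate at time $2k$ produced by the regular recursion (2) from $x_k=x$. Define
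$$
J_k(x,\theta)=E_\theta[H_k(x,s)Y'^T]. \tag{9}
$$
This function does not depend on $a$. By Lemma 2 it is $c_3L^6$-Lipschitz in $x$.

The vector $s$ is independent of $s_1,\dots,s_k$, and $EY'=0$. Therefore
$$
J_k(x_k,\theta)-\Delta_{2k}(\Delta_{2k}^{-1}-\Delta_k^{-1})
=E\big[(H_k(x_k,s)-\theta-\Delta_{2k}Y_{2k})Y'^T\,\big|\,s_1,\dots,s_k\big].
$$
On $\mathcal E_k$ the vector in parentheses equals $Z_{2k}$. By the Cauchy–Schwarz inequality,
$$
E\big[\|Z_{2k}\|\,\|Y'\|\big]\le c_4\big(E\,Z_{2k}^T\Delta_{2k}^{-1}Z_{2k}\big)^{1/2}.
$$
On $\mathcal E_k^c$ the same vector is bounded independently of $k$. Uniformly on $U_2$,
$$
E\big[\|Y'\|I_{\mathcal E_k^c}\big]\le(E\|Y'\|^4)^{1/4}P(\mathcal E_k^c)^{3/4}=O(k^{-1/4}).
$$
Combining these bounds with (7) and (8), we obtain along switching times
$$
\limsup_{k\to\infty}\int E\|J_k(x_k,\theta)-Q(\theta,a)\|\,\pi(\theta)\,d\theta\le c_4\varepsilon. \tag{10}
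$$

**Step 4: Counting.** Say that $(\theta,a)$ is *represented* at time $k$ if some $x$ satisfies
$$
\|x\|\le L,\qquad\|g_k(x)-\theta\|\le\varepsilon,\qquad\|J_k(x,\theta)-Q(\theta,a)\|\le4c_4\varepsilon .
$$
Draw $\theta$ from $\pi$, apply the input $u^a$, and try $x=x_k$. The first two conditions fail with probability $o(1)$, by the choice of $U_2$. The third fails with probability at most $1/4+o(1)$, by (10).

Thus, for large $k$ in our subsequence, each $a\in\mathcal A$ is represented on a set of parameters of $\pi$-measure at least $1/2$. It follows that, for some $\theta\in U_2$, at least half of the points $a\in\mathcal A$ are represented.

For each such $a$, replace its $x$ by a nearest point $y_a\in\mathcal N$. For large $k$,
$$
\|g(y_a)-\theta\|\le3\varepsilon,\qquad\|J_k(y_a,\theta)-Q(\theta,a)\|\le(c_3+4c_4)\varepsilon .
$$
Take $K=3(c_3+4c_4)/c_1$. By (6), the map $a\mapsto y_a$ is then injective. Consequently
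$$
\tfrac12(DK\varepsilon)^{-D}\le\chi(\theta)\le c_2(3L^7/\varepsilon)^m\varepsilon^n .
$$
Since $3^m\le3^{m^*}$, this gives $\varepsilon^{m^*-m}\ge c_5L^{-7m}$, where we may assume $c_5\le1$. Hence every $\varepsilon\in(0,1]$ satisfying (4) obeys $\varepsilon^2\ge c_5^2L^{-14m/(m^*-m)}$. This proves (3). ∎

**Remark 3.** Efficiency is only assumed for each parameter and input separately, without any uniformity. The lower bound also applies to algorithms for arbitrary regressors, since these include the regressors in (1).

## 4 Asymptotically efficient algorithm of minimal dimension

To attain the bound, an algorithm must converge globally with no room for an auxiliary estimate. We let the position of the estimate act as the supervisor.

An estimate that is far from $\theta$ keeps moving, so it repeatedly crosses thin bands placed along a grid. At each crossing we reset the gain matrix to a multiple of the identity. The algorithm then behaves like a scalar-gain recursion, which approaches $\theta$. The bands shift slowly, so that a converging estimate eventually avoids them.

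Covariance resetting is classical [14], and the cut-off and the weights are those of [4]. A logarithmic offset is used in [7] to prevent repeated switching of a step size. The information-weighted error in Step 4 below is also used there.

Let $M=\bar\phi\bar\theta+2$ and $\mu=\delta^2\min_{|z|\le M}\beta(z)$.

**Algorithm 1 (IMPF with resetting).** Choose a mesh $\kappa>0$, any $\hat\theta_0\in\mathbb R^n$ and any $\hat P_0>0$. For $k\ge1$:

*Step 1: Cut-off.* Put $z_k=\max\{-M,\min\{M,\phi_k^T\hat\theta_{k-1}\}\}$.

*Step 2: Estimation.*
$$
\hat P_k^-=\hat P_{k-1}-\frac{\beta(z_k)\hat P_{k-1}\phi_k\phi_k^T\hat P_{k-1}}{1+\beta(z_k)\phi_k^T\hat P_{k-1}\phi_k},\qquad
\hat\theta_k=\hat\theta_{k-1}+\hat P_k^-\phi_k\,\alpha(z_k)\big(F(C-z_k)-s_k\big).
$$

*Step 3: Resetting.* Put $\hat P_k=I_n/(\mu k)$ if $N$ divides $k$ and the distance from some coordinate of $\hat\theta_k/\kappa$ to $\mathbb Z$ lies in $\big[\frac1{\ln(k+1)},\frac2{\ln(k+1)}\big]$. Otherwise put $\hat P_k=\hat P_k^-$.

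The algorithm stores only $\hat\theta_k$ and $\hat P_k$, and it uses $O(n^2)$ operations per step.

**Theorem 2.** *Let Assumptions 1–3 hold, where the deterministic regressors need not have the shift form in (1). There is $\kappa_0>0$, depending only on $n,C,\sigma,\bar\theta,\bar\phi,N,\delta$, such that for $\kappa\le\kappa_0$ and any initial values, Algorithm 1 satisfies*
$$
\tilde\theta_k\to0\ \text{ a.s.},\qquad E\tilde\theta_k\tilde\theta_k^T=\Delta_k+O(k^{-1.3}).
$$
*It is admissible, with dimension $n(n+3)/2$, on the class of all systems with these constants.*

*Proof:* Constants denoted by $c$ or $c'$ depend only on the quantities listed in the theorem. The $O(\cdot)$ terms and the meaning of "large" are deterministic, but may also depend on $\theta$, $\kappa$ and the initial values.

Write $R_t=\hat P_t^{-1}$ and $R_t^-=(\hat P_t^-)^{-1}=R_{t-1}+\beta(z_t)\phi_t\phi_t^T$. By Assumption 3 and induction, $R_t^-\ge\mu tI_n$ whenever $N$ divides $t$. So a reset never increases the matrix. For large $t$,
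$$
\tfrac12\mu tI_n\le R_t\le R_t^-\le ctI_n,\qquad\|\hat\theta_t-\hat\theta_{t-1}\|\le c/t,\qquad\|\tilde\theta_t\|\le c\ln t. \tag{11}
$$

Put
$$
e_t=\phi_t^T\tilde\theta_{t-1},\qquad h_t=\alpha(z_t)(F_t-F(C-z_t)),\qquad\omega_t=\alpha(z_t)(F_t-s_t).
$$
Then $\tilde\theta_t=\tilde\theta_{t-1}+\hat P_t^-\phi_t(\omega_t-h_t)$. Both $h_t$ and $\omega_t$ are bounded, and $\omega_t$ is a martingale difference.

The number $z_t-\phi_t^T\theta$ has the sign of $e_t$, and its modulus lies between $\min\{|e_t|,2\}$ and $|e_t|$. The mean value theorem and Taylor's formula give
$$
e_th_t\ge c'|e_t|\min\{|e_t|,1\},\qquad|h_t-\beta(z_t)e_t|\le ce_t^2. \tag{12}
$$
By the second inequality we can fix $r\in(0,1]$, depending only on the listed quantities, such that
$$
\|\tilde\theta_{t-1}\|\le2r\quad\Longrightarrow\quad2e_th_t\ge\beta(z_t)e_t^2. \tag{13}
$$

Let $\nu_t=\tilde\theta_{t-1}/\|\tilde\theta_{t-1}\|$, with $\nu_t=0$ if the error is zero. Then $\nu_t^T\phi_th_t\ge0$. Consider $N$ consecutive large times at which $\|\tilde\theta_{t-1}\|\ge r/2$. By Assumption 3 and (11), one of them has $|e_t|\ge\delta\|\tilde\theta_{t-1}\|/2$. So (12) yields a constant $b>0$, depending only on the listed quantities, such that over every such block
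$$
\sum_t\nu_t^T\phi_th_t\ge bN. \tag{14}
$$

Let $\mathcal G_\tau$ be the event that, for all $j\ge\tau$, each of the martingales
$$
W_j=\sum_{t\le j}\phi_t\omega_t,\qquad\sum_{t\le j}\nu_t^T\phi_t\omega_t,\qquad\sum_{t\le j}e_t\omega_tI_{\{\|\tilde\theta_{t-1}\|\le2r\}}
$$
has norm at most $j^{0.6}$. Their increments are bounded, so Azuma's inequality gives $P(\mathcal G_\tau^c)=O(\tau^{-q})$ for every $q$. We now work on $\mathcal G_\tau$ with $\tau$ large.

**Step 1: A large error implies a recent reset.** Fix $\zeta\in(0,1/2)$. We claim that the following holds when $\kappa$ is small enough. If $j\ge2\tau$ and $\|\tilde\theta_j\|\ge r$, then there is a reset in $(i,j]$, where $i=\lceil(1-\zeta)j\rceil$.

Suppose there is none. For $l\in\mathbb Z$, the interval $l+\big[\frac1{\ln(i+1)},\frac2{\ln(j+1)}\big]$ lies in the resetting band at every time in $[i,j]$. Its length is of order $1/\ln j$, while $N$ steps move $\hat\theta_t/\kappa$ by $O(1/j)$. No coordinate can therefore cross such an interval without a reset. Hence
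$$
\|\hat\theta_t-\hat\theta_j\|\le2\sqrt n\,\kappa\le r/2,\qquad i\le t\le j,
$$
where the last inequality holds for small $\kappa$. Summation by parts gives
$$
\sum_{t=i+1}^j\phi_t(\omega_t-h_t)=R_i(\hat\theta_j-\hat\theta_i)+\sum_{t=i+1}^j(R_t-R_{t-1})(\hat\theta_j-\hat\theta_{t-1}).
$$
The right side has norm at most $c\kappa j$. Take the inner product with $\nu_{j+1}$, and use $\|\nu_t-\nu_{j+1}\|\le4\sqrt n\,\kappa/r$. This gives
$$
\sum_{t=i+1}^j\nu_t^T\phi_th_t\le c\kappa j+2j^{0.6}.
$$
By (14), the left side is at least $b(\zeta j-N-1)$. This is a contradiction once $c\kappa\le b\zeta/2$, and the claim follows.

Thus $\|R_t^--\mu tI_n\|\le c\zeta t$ whenever $t>2\tau$ and $\|\tilde\theta_{t-1}\|\ge r$. By (11), at such times
$$
\|\hat P_t^--I_n/(\mu t)\|\le c\zeta/t. \tag{15}
$$

**Step 2: The estimate approaches $\theta$.** At the times covered by (15),
$$
\|\tilde\theta_t\|\le\|\tilde\theta_{t-1}\|+\frac{\nu_t^T\phi_t(\omega_t-h_t)}{\mu t}+\frac{c\zeta}t+\frac c{t^2}.
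$$
Choose $\zeta$ so that $c\zeta\le b/(2\mu)$, and then choose $\kappa_0$ as Step 1 requires.

Let $i\ge2\tau$, and suppose that $\|\tilde\theta_{t-1}\|\ge r$ for all $t\in(i,j]$. Sum the last inequality, using (14) for the drift and summation by parts for the martingale. We obtain
$$
\|\tilde\theta_j\|\le\|\tilde\theta_i\|-\frac b{2\mu}\ln\frac ji+O(i^{-0.4}). \tag{16}
$$
Since $\|\tilde\theta_{2\tau}\|\le c\ln\tau$, the error falls below $r$ by time $\tau_1=\tau^p$, for a fixed integer $p\ge2$. Every later excursion above $r$ starts at norm at most $r+O(1/\tau)$. Applying (16) to these excursions gives $\|\tilde\theta_t\|\le2r$ for all $t\ge\tau_1$.

**Step 3: Resetting stops.** Let $V_t=\tilde\theta_t^TR_t\tilde\theta_t$. For $t>\tau_1$, (11) and (13) give
$$
V_t\le V_{t-1}+\beta(z_t)e_t^2+2e_t(\omega_t-h_t)+c/t\le V_{t-1}+2e_t\omega_t+c/t .
$$
Hence $V_t=O(\tau_1+t^{0.6})$, and
$$
\|\tilde\theta_t\|=O(t^{-0.2}),\qquad t\ge\tau_2:=\tau_1^2. \tag{17}
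$$

Consider a coordinate of $\theta/\kappa$. If it is an integer, then by (17) its estimate is closer to $\mathbb Z$ than $1/\ln(t+1)$ for all $t\ge\tau_2$. If it is not an integer, its estimate is farther from $\mathbb Z$ than $2/\ln(t+1)$ for all $t\ge\tau_2$. Both statements use that $\tau$ is large. So no reset occurs after $\tau_2$.

**Step 4: Efficiency.** For $t>\tau_2$,
$$
R_t\tilde\theta_t=R_{t-1}\tilde\theta_{t-1}+\phi_t\omega_t+\phi_t(\beta(z_t)e_t-h_t).
$$
By (12), for $j\ge\tau_2$,
$$
R_j\tilde\theta_j=W_j+O\Big(\tau_2+\sum_{\tau_2<t\le j}\|\tilde\theta_{t-1}\|^2\Big). \tag{18}
$$
Substituting (17) improves the error bound to $\|\tilde\theta_j\|=O(\tau_2/j+j^{-0.4})$.

Given a large $k$, take $\tau=\lfloor k^{1/(10p)}\rfloor$, so that $\tau_2\le k^{0.2}$. The improved bound gives $\|\tilde\theta_k\|=O(k^{-0.4})$, and it makes the remainder in (18) at $j=k$ of order $k^{0.2}$. Since $|\beta(z_t)-\beta(\phi_t^T\theta)|\le c|e_t|$, it also gives $\|R_k-\Delta_k^{-1}\|=O(k^{0.6})$. Therefore
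$$
\Delta_k^{-1}\tilde\theta_k=W_k+O(k^{0.2})\quad\text{on }\mathcal G_\tau .
$$

The complement of $\mathcal G_\tau$ has probability $O(k^{-10})$, and on it $\Delta_k^{-1}\tilde\theta_k$ and $W_k$ are $O(k\ln k)$. In particular, $E\|\tilde\theta_k\|^2=O(k^{-0.8})$. By orthogonality of martingale differences,
$$
E\|W_k-Y_k\|^2\le c\sum_{t\le k}E\|\tilde\theta_{t-1}\|^2=O(k^{0.2}).
$$
It follows that $E\|\tilde\theta_k-\Delta_kY_k\|^2=O(k^{-1.6})$. Since $\Delta_kY_k$ has covariance $\Delta_k$, the Cauchy–Schwarz inequality gives the stated expansion. Almost sure convergence follows from (17), because $P(\mathcal G_\tau)\to1$.

Finally, take $x_k=(\hat\theta_k,S_k)$ with $S_k=R_k/k$. With probability $1-O(k^{-10})$, neither resetting nor the cut-off acts during $[k,2k]$. On this event, by (11) and (17), the state stays in a fixed compact set on which $S>0$, and
$$
S_t=S_{t-1}+\tfrac1t\big(\beta(z_t)\phi_t\phi_t^T-S_{t-1}\big),\qquad
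\hat\theta_t=\hat\theta_{t-1}+\tfrac1tS_t^{-1}\phi_t\,\alpha(z_t)\big(F(C-z_t)-s_t\big),
$$
with $z_t=\phi_t^T\hat\theta_{t-1}$. This recursion is smooth near that set, uniformly in $t$, and has step $1/t$. The algorithm is therefore admissible by Remark 1. ∎

Theorems 1 and 2 together give the exact answer.

**Corollary 1.** *Consider all systems (1) satisfying Assumptions 1–3 with given constants, where $\bar\theta>0$. Suppose that some periodic input satisfies both inequalities of Assumption 3 strictly. Then the least dimension of an admissible, asymptotically efficient algorithm on this class is $n(n+3)/2$.*

## 5 Examples

The following examples are analytical.

**Example 1 (accurate observations).** Suppose that $y_k$ itself is observed. Store the $2n$ numbers
$$
b_k=\frac1k\sum_{t\le k}\phi_ty_t,\qquad q_k=\frac1k\sum_{t\le k}u_t\phi_t .
$$
The symmetric Toeplitz matrix $\mathcal T(q_k)$ with first column $q_k$ differs from $\frac1k\sum_{t\le k}\phi_t\phi_t^T$ by $O(1/k)$. Thus $\mathcal T(q_k)^{-1}b_k$ differs from the least squares estimate by $O(1/k)$ in root mean square, and it is asymptotically efficient. The quadratic dimension in Corollary 1 is therefore caused by the sensor.

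**Example 2 (loss of the Toeplitz structure).** Let $n=2$, and let the input alternate between $1$ and $0$. With accurate observations, the information per period is $\sigma^{-2}I_2$. With binary observations it is $\mathrm{diag}(\beta(\theta_1),\beta(\theta_2))$, which in general is not Toeplitz. Near this input, four variables suffice in the first case, while an admissible efficient algorithm needs five in the second.

**Example 3 (a third-order system).** The third-order simulations in [4] use the periodic input $2,1,0,2,1,0,\dots$. Fix any tolerance around this input and any neighborhood of the parameter used there. An admissible algorithm that is efficient throughout needs nine variables, which is the number stored by Algorithm 1. This rules out the four variables of the RPFI algorithm, and the six of an estimate with a diagonal gain, a symmetric Toeplitz gain or a running average. The two-step algorithm of [7] stores twelve.

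## 6 Concluding remarks

For FIR systems with binary-valued observations, Gaussian noise and persistently exciting inputs, a smooth and stable efficient recursion needs $n(n+3)/2$ state variables. Arbitrarily small departures from a periodic input already force this dimension. The IMPF algorithm of [4] thus has the smallest possible state in this class. With a resetting rule, the same state gives asymptotic efficiency at every order.

Two questions remain. Algorithm 1 uses a bound on the parameter, while the larger algorithm of [7] does not, and we do not know whether the minimal dimension is attainable without such a bound. The exponent in (3) has not been optimized, and the exact loss of efficiency for $m<m^*$ is open.

## 7 Appendix

**Lemma 1.** *If $\theta_1\theta_n\ne0$ and $\eta>0$, then the matrices $A(\theta,v)-A(\theta,0)$ defined by (5), with $v\in[-\eta,\eta]^n$, span the space of symmetric $n\times n$ matrices.*

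*Proof:* Suppose that a symmetric matrix $S$ is orthogonal to all of them. The function
$$
q(v)=\sum_{t=1}^T\beta(\phi_t^T\theta)\,\phi_t^TS\phi_t,\qquad\phi_t=\phi_t^0+\psi_t(v),
$$
is real analytic and constant near $0$. Hence it is constant on $\mathbb R^n$. The terms with $t\ge2n$ do not depend on $v$, so the first $2n-1$ terms have a constant sum $q_0$.

For $1\le t\le2n-1$, the linear form $\ell_t(v)=\psi_t(v)^T\theta$ is nonzero, because $\theta_1\theta_n\neq0$. The form $\ell_n$ involves both $v_1$ and $v_n$, while every other $\ell_t$ omits one of them. So no other $\ell_t$ is proportional to $\ell_n$. We can therefore choose $w$ with $\ell_n(w)=0$ and $\ell_t(w)\ne0$ for all other $t\le2n-1$. For $n=1$, take $w=0$.

Replace $v$ by $v+\lambda w$ and let $\lambda\to\infty$. Since $z^2\beta(z)\to0$ as $|z|\to\infty$, each of the first $2n-1$ terms with $t\ne n$ tends to zero. With $\xi=\phi_n^0+\psi_n(v)$, the remaining term is
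$$
\beta(\xi^T\theta)\,(\xi+\lambda\psi_n(w))^TS(\xi+\lambda\psi_n(w)).
$$
This is a polynomial in $\lambda$ with finite limit $q_0$, so it equals $q_0$ identically.

Setting $\lambda=0$ gives $\beta(\xi^T\theta)\,\xi^TS\xi=q_0$ for every $\xi\in\mathbb R^n$, because $\psi_n$ is a bijection. Taking $\xi=0$ gives $q_0=0$. Since $\beta>0$, it follows that $S=0$. ∎

**Lemma 2.** *For an $L$-regular recursion and large $k$, the function $J_k(\cdot,\theta)$ in (9) is Lipschitz with constant $4f(0)\bar\phi L^6$.*

*Proof:* Let $D_iH_k$ be the value of $H_k$ at $s_i=1$ minus its value at $s_i=0$, with the other observations fixed. By independence,
$$
J_k(x,\theta)=-\sum_{i=k+1}^{2k}f(C-\phi_i^T\theta)\,E_\theta[D_iH_k(x,s)]\,\phi_i^T .
$$
It suffices to prove that $\sum_i\sup_{x,s}\|\partial_xD_iH_k\|\le4L^6$.

Consider two trajectories that start from $x_k=x$ and whose observations differ only in $s_i$. Mark them by superscripts $1$ and $0$. Their difference at time $i$ is $\Gamma_i$ times a vector of norm at most $L$. Definition 1(b) then gives $\|x_j^1-x_j^0\|\le Lw_{ji}$ for $j\ge i$.

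Let $B_j^1$ and $B_j^0$ be the values of $\partial_xG_j$ along the two trajectories. They agree for $j<i$. They differ by at most $2L$ for $j=i$, and by at most $L^2w_{j-1,i}$ for $j>i$. Telescoping the products of one-step Jacobians gives
$$
\Phi^1_{2k,k}-\Phi^0_{2k,k}=\sum_{j=i}^{2k}\Phi^1_{2k,j}\Gamma_j(B_j^1-B_j^0)\Phi^0_{j-1,k}.
$$
The norm of this difference is at most $2L^2w_{2k,i}+L^3\sum_{j>i}w_{2k,j}w_{j-1,i}$. Using the bounds on the derivatives of $g_{2k}$, we obtain
$$
\|\partial_xD_iH_k\|\le3L^3w_{2k,i}+L^4\sum_{j>i}w_{2k,j}w_{j-1,i}.
$$
The sum over $i$ is at most $3L^4+L^6\le4L^6$. ∎

The last lemma is a quantitative form of the classical fact that efficient estimators are asymptotically linear. Its proof uses the integration by parts behind the van Trees inequality [15].

**Lemma 3.** *Fix an input satisfying Assumption 3 and an open ball $U_2\subset\Theta$. Suppose that $\rho_k\le n+2$ on $U_2$ for all large $k$, and that $\limsup_k\rho_k\le n+\varepsilon^2$ at each point of $U_2$. Then (8) holds for every smooth probability density $\pi$ with compact support in $U_2$.*

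*Proof:* Expanding the square gives
$$
E[Z_k^T\Delta_k^{-1}Z_k]=\rho_k-2E[\tilde\theta_k^TY_k]+n .
$$
Let $p_\theta$ be the probability mass function of $(s_1,\dots,s_k)$, so that $p_\theta Y_k=\nabla_\theta p_\theta$. Integration by parts yields
$$
\int E[\tilde\theta_k^TY_k]\,\pi\,d\theta=n-\int(E\tilde\theta_k)^T\nabla\pi\,d\theta .
$$
The last integral tends to zero, because $\|E\tilde\theta_k\|^2\le\|\Delta_k\|\rho_k=O(1/k)$ uniformly on $U_2$. The reverse Fatou lemma gives $\limsup_k\int\rho_k\pi\,d\theta\le n+\varepsilon^2$. These two facts prove (8). ∎
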